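# An Elementary Proof of Asymptotic Normality for Robust Integration-Based Estimation

Claude

*Autonomous unpublished manuscript*

We give a short proof that the integration-based regression estimator of Jun, Pinkse, and Wan is $\sqrt n$-consistent and asymptotically normal. The setting is theirs: i.i.d. data, errors with a symmetric unimodal conditional density, and regularity conditions on the regressor distribution and the error tails. The proof linearizes the objective function at one parameter value at a time and then applies dominated convergence. It uses no empirical process theory, and it dispenses with their assumption that the error density has a bounded derivative.

## 1. Introduction

We give an elementary proof of the main theorem (theorem 4) of Jun, Pinkse, and Wan (2010), henceforth JPW. Their estimator averages candidate regression coefficients, using weights built from the *least median of squares* (LMS) criterion of Rousseeuw (1984). It has the form of a Laplace estimator (Chernozhukov and Hong, 2003), except that the weights do not concentrate as the sample grows. The minimizer of the LMS criterion converges only at the rate $\sqrt[3]{n}$ (Kim and Pollard, 1990). JPW show that, for symmetric errors and under the conditions reviewed in section 3, the weighted average is $\sqrt n$-consistent and asymptotically normal.

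Let $\hat m_n(t)$ be the sample $q$-quantile of the absolute residuals at the parameter value $\theta_0+t$, and let $m(t)$ be its population counterpart. The estimation error is

$$\hat\theta-\theta_0=\frac{\int t\exp\{-\hat m_n^2(t)\}\,dt}{\int \exp\{-\hat m_n^2(t)\}\,dt}.\tag{1}$$

As JPW observe, $m$ is even, so the numerator vanishes when $\hat m_n$ is replaced with $m$. The task is to linearize it around $m$. The difficulty is that $t$ ranges over all of $\mathbb R^d$, and the density of the absolute residuals at $m(t)$ can tend to zero as $\|t\|\to\infty$.

JPW deal with this by approximating $\hat m_n$ uniformly in $t$. We avoid uniform approximation by measuring the error of $\hat m_n(t)$ on the probability scale. If $A(t,\cdot)$ is the distribution function of the absolute residuals, then $A\{t,\hat m_n(t)\}$ has a beta distribution that is *the same for every $t$*, and its mean squared distance from $q$ is at most $1/n$. We show that, with probability approaching one,

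$$\big|\exp\{-\hat m_n^2(t)\}-\exp\{-m^2(t)\}\big|\le L(t)\,\big|A\{t,\hat m_n(t)\}-q\big|\quad\text{for all }t,\tag{2}$$

where $L$ is nonrandom and decays exponentially. Dominated convergence then allows the usual expansion of a single sample quantile to be integrated over $t$.

The only earlier proof known to us is that of JPW, and table 1 compares the two. All numbering and comparisons refer to the April 2010 version of their paper. We do not revisit its other results, such as those on the breakdown point and on variance estimation.

| | JPW | This paper |
|---|---|---|
| Lemmas used | 17 | 3 |
| Donsker theorem for VC classes | yes | no |
| Uniform consistency and rate for rescaled $\hat m_n$ | yes | no |
| Expansion of $\hat m_n(t)$ | uniform on growing balls | for fixed $t$ |
| Truncation of the integrals | depends on $n$ | none |
| Derivative of the error density | bounded | not needed |

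*Table 1. Ingredients of the two proofs.*

Several of our ingredients are borrowed. The expansion of a single quantile is due to Bahadur (1966); see also Ghosh (1971) and Duttweiler (1973). Lemma A1 reproves the weak form that we need by a standard conditioning argument. Lemma B1 gives the linear growth found in JPW's lemmas B8 and B9, by a covering argument in the style of Wald (1949). The density estimate in lemma B2, including the level at which the errors are cut off, is adapted from JPW's lemmas C1 and C2. We extend it to an inequality that holds at any distance from $m(t)$, so that $\hat m_n(t)$ need not be localized first.

Passing from pointwise limits to integrals by means of moment bounds is also a familiar device (Ibragimov and Has'minskii, 1981; Cremers and Kadelka, 1986). Chhor, D'Haultfœuille, L'Hour, and Mugnier (2026) use dominated convergence in a similar way for other quantile-based estimators. Our contribution is the bound (2), which makes the device work here.

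Two general limit theorems for quantile processes are related but do not apply directly. Kuelbs and Zinn (2011) assume an empirical central limit theorem and a positive lower bound on the densities near the quantile, uniformly in the index. Beare and Kaji (2025) integrate over the quantile level of one distribution, whereas in (1) the level is fixed and the distribution varies.

Section 2 recalls the estimator, and section 3 states the assumptions and the theorem. The complete proof is in appendices A to C.

## 2. Estimator

The data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, are i.i.d. and satisfy $y_i=x_i^\top\theta_0+u_i$. Fix $0<q<1$ and put $N=\lfloor qn\rfloor+1$. Writing $\hat{\mathscr Q}$ for the $N$-th smallest of $n$ values, JPW's estimator is

$$\hat\theta=\frac{\int\theta\exp\{-\hat{\mathscr Q}(|y_i-x_i^\top\theta|^2)\}\,d\theta}{\int\exp\{-\hat{\mathscr Q}(|y_i-x_i^\top\theta|^2)\}\,d\theta}.\tag{3}$$

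Integrals without limits are over $\mathbb R^d$. Setting $\theta=\theta_0+t$ and $\hat m_n(t)=\hat{\mathscr Q}(|u_i-x_i^\top t|)$ gives (1).

## 3. Asymptotics

We keep JPW's letters for the assumptions. Each one below is implied by its namesake in their paper. Let $f(\cdot|x)$ be the density of $u_i$ given $x_i=x$, and let $f$ and $F$ be the unconditional density and distribution function. The letter $\tau$ always denotes a unit vector.

**Assumption A.** *For every $x$, $f(\cdot|x)$ is a continuous, strictly positive, even function that is nonincreasing on $[0,\infty)$.*

JPW also require strict decrease at one point, which we do not use.

**Assumption C.** $\sup_\tau\mathbb P(x_i^\top\tau=0)<q$.

JPW's assumption B says that this supremum is less than one, so it needs no separate statement.

Let $m_\infty(\tau)$ be a $q$-quantile of $|x_i^\top\tau|$. Fix any $\epsilon>0$, and let $\mathscr X$ be the set of $x$ such that $\big||x^\top\tau|-m_\infty(\tau)\big|<\epsilon$ for some $\tau$.

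**Assumption D.** *There are constants $c,c_1,\eta_0>0$ and $r>2$ with the following properties.*

*(i) For all $\tau$ and $0<\eta\le\eta_0$,*

$$\mathbb P\{|x_i^\top\tau|\le m_\infty(\tau)+\eta\}\ge q+2c\eta,\qquad \mathbb P\{|x_i^\top\tau|<m_\infty(\tau)-\eta\}\le q-2c\eta.$$

*(ii) $\sup_x f(0|x)<\infty$.*

*(iii) $\inf_{x\in\mathscr X}f(s|x)\ge c_1f^r(s)$ for all large $s$.*

*(iv) $f\{s+F(-s)/f(s)\}\ge c_1f^r(s)$ for all large $s$.*

JPW state (i), (iii), and (iv) by requiring the corresponding ratios to have positive limits (at least one in the case of (iii)), which implies these inequalities. Their (ii) includes a lower bound on the conditional density that we do not need. We also omit their assumption E, which bounds the derivative of $f(\cdot|x)$.

Let $A(t,a)=\mathbb P(|u_i-x_i^\top t|\le a)$, let $m(t)$ solve $A\{t,m(t)\}=q$, and let $\mathscr D(t)=\partial_aA\{t,m(t)\}$. Appendix A shows that $m$ and $\mathscr D$ are well defined and positive. With $I$ denoting the indicator function, put

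$$J=\int\exp\{-m^2(t)\}\,dt,\qquad \omega(t)=\frac{2m(t)\exp\{-m^2(t)\}}{\mathscr D(t)},\qquad \xi_i(t)=I\{|u_i-x_i^\top t|\le m(t)\}-q.$$

The asymptotic variance in equation (9) of JPW can then be written as

$$\mathscr V=\frac1{J^2}\iint t\,\tilde t^{\,\top}\,\omega(t)\,\omega(\tilde t)\operatorname{Cov}\{\xi_i(t),\xi_i(\tilde t)\}\,dt\,d\tilde t.$$

**Theorem 1.** *Suppose that the data are i.i.d. and that assumptions A, C, and D hold. Then the integrals in (3) converge absolutely with probability approaching one, the random vectors $\mathscr I_i=J^{-1}\int t\,\omega(t)\xi_i(t)\,dt$ are bounded, and*

$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\mathscr I_i+o_p(1)\ \xrightarrow{d}\ N(0,\mathscr V).$$

Since JPW's assumptions A to E imply ours, theorem 1 contains their theorem 4. In particular, it covers every $q$ and $d$ that they cover, allows errors and regressors to be dependent, and requires no moments of either.

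## References Cited

Bahadur, R. R. (1966): "A note on quantiles in large samples," *Annals of Mathematical Statistics*, 37(3), 577–580.

Beare, B. K., and T. Kaji (2025): "A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$," arXiv:2502.01254.

Chernozhukov, V., and H. Hong (2003): "An MCMC approach to classical estimation," *Journal of Econometrics*, 115(2), 293–346.

Chhor, J., X. D'Haultfœuille, J. L'Hour, and M. Mugnier (2026): "Asymptotic properties of empirical quantile-based estimators," arXiv:2607.00219.

Cremers, H., and D. Kadelka (1986): "On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$," *Stochastic Processes and their Applications*, 21(2), 305–317.

Duttweiler, D. L. (1973): "The mean-square error of Bahadur's order-statistic approximation," *Annals of Statistics*, 1(3), 446–453.

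Ghosh, J. K. (1971): "A new proof of the Bahadur representation of quantiles and an application," *Annals of Mathematical Statistics*, 42(6), 1957–1961.

Ibragimov, I. A., and R. Z. Has'minskii (1981): *Statistical Estimation: Asymptotic Theory*. Springer.

Jun, S. J., J. Pinkse, and Y. Wan (2010): "$\sqrt n$-consistent robust integration-based estimation," working paper, The Pennsylvania State University, April. Published in *Journal of Multivariate Analysis*, 102(4), 828–846, 2011.

Kim, J., and D. Pollard (1990): "Cube root asymptotics," *Annals of Statistics*, 18(1), 191–219.

Kuelbs, J., and J. Zinn (2011): "Empirical quantile CLTs for time dependent data," arXiv:1111.4591.

Rousseeuw, P. (1984): "Least median of squares regression," *Journal of the American Statistical Association*, 79(388), 871–880.

Wald, A. (1949): "Note on the consistency of the maximum likelihood estimate," *Annals of Mathematical Statistics*, 20(4), 595–601.

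## Appendix A. Basics

Assumptions A, C, and D are in force throughout the appendices. Because $f(\cdot|x)$ is even, $|u_i-x_i^\top t|$ has density

$$g(t,a)=\mathbb E\{f(a-x_i^\top t\,|\,x_i)+f(a+x_i^\top t\,|\,x_i)\},\qquad a\ge0.\tag{4}$$

This function is positive and even in $t$. By assumptions A and D(ii) and bounded convergence, $g$ is jointly continuous and $f$ is continuous. Hence $A$ is continuous, and $A(t,\cdot)$ has a positive derivative on $(0,\infty)$. It follows that $m$ is uniquely defined, positive, continuous, and even, and that $\mathscr D(t)=g\{t,m(t)\}>0$.

**Lemma A1.** *Let $B$ be the $N$-th smallest of $n$ independent variables $U_1,\dots,U_n$, uniform on $(0,1)$. Then (i) $\mathbb E(B-q)^2\le1/n$, and (ii)*

$$\sqrt n(B-q)=-\frac1{\sqrt n}\sum_{i=1}^n\{I(U_i\le q)-q\}+o_p(1).$$

*Proof.* The distribution of $B$ is $\mathrm{Beta}(N,n+1-N)$. Its mean $N/(n+1)$ is within $1/(n+1)$ of $q$, and its variance is at most $1/(4n)$. This gives (i).

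Let $K$ count the $U_i$ strictly between $B$ and $q$. Given $B$, the variable $K$ is binomial. Its parameters are $N-1$ and $(B-q)/B$ if $B>q$, and $n-N$ and $(q-B)/(1-B)$ if $B<q$. By (i), its conditional mean is in both cases $n|B-q|\{1+o_p(1)\}=O_p(\sqrt n)$, and its conditional variance is no larger. Chebyshev's inequality therefore gives $K=n|B-q|+o_p(\sqrt n)$. Almost surely, $\sum_iI(U_i\le q)$ equals $N-1-K$ in the first case and $N+K$ in the second. Since $|N-qn|\le1$, (ii) follows. □

## Appendix B. Bounds

**Lemma B1.** *There are $\delta>0$ and events $E_n$ with $\mathbb P(E_n)\to1$ such that, for all $t$, $m(t)\ge\delta\|t\|-1$ and, on $E_n$, $\hat m_n(t)\ge\delta\|t\|-1$.*

*Proof.* By assumption C, for each $\tau$ we can choose $\delta_\tau>0$ so small that $(u_i,x_i)$ falls in

$$G_\tau=\{(u,x):|x^\top\tau|\le\delta_\tau(1+|u|+\|x\|)\}$$

with probability less than $q$. Cover the unit sphere with finitely many of the open balls with center $\tau$ and radius $\delta_\tau$, and let $\delta$ be the smallest of their radii. Let $E_n$ be the event that each of the corresponding sets $G_\tau$ contains fewer than $N$ observations. By the law of large numbers, $\mathbb P(E_n)\to1$.

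The claims are trivial if $\delta\|t\|<1$. Otherwise, choose a ball of the cover that contains $t/\|t\|$, and let $\tau$ be its center. For $(u,x)\notin G_\tau$,

$$|u-x^\top t|\ge\|t\|\big(|x^\top\tau|-\delta_\tau\|x\|\big)-|u|>\delta\|t\|(1+|u|)-|u|\ge\delta\|t\|.$$

Thus $|u_i-x_i^\top t|\le\delta\|t\|$ has probability less than $q$ and, on $E_n$, holds for fewer than $N$ observations. □

**Lemma B2.** *Let $p=1+r^2$. There is $\kappa>0$ such that, for all $t$ and all $a\ge0$,*

$$|A(t,a)-q|\ge\kappa(1+\|t\|)^{-p}\min\{|a-m(t)|,1\}.$$

*Proof.* For any $\lambda_0$, the density $g$ has a positive minimum on the compact set where $\|t\|\le\lambda_0$ and $0\le a\le m(t)+1$. It therefore suffices to treat $t=\lambda\tau$ with $\lambda$ large. No constant or threshold below depends on $\tau$.

Write $z=|x_i^\top t|$ and $\mu=\lambda m_\infty(\tau)$. Choose $s>0$ with $f(s)=c/\lambda$, and put $h=F(-s)/f(s)$ and $b=s+h$, so that

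$$\mathbb P(|u_i|\ge s)=2ch/\lambda.$$

As $\lambda\to\infty$ we have $s\to\infty$, and hence $h/\lambda\to0$. We may thus assume that $b\ge1$, $(h+1)/\lambda\le\eta_0$, and $1/\lambda<\min(\epsilon,1)$. We bound $A$ outside the interval $[\mu-b,\mu+b]$ and its derivative inside.

*Outside.* The variables $|u_i-x_i^\top t|$ and $z$ differ by at most $|u_i|$. So for $0\le v\le1$, assumption D(i) gives

$$\begin{aligned}
A(t,\mu+b+v)&\ge\mathbb P(z\le\mu+h+v)-\mathbb P(|u_i|\ge s)\ge q+2cv/\lambda,\\
A(t,\mu-b-v)&\le\mathbb P(z<\mu-h-v)+\mathbb P(|u_i|\ge s)\le q-2cv/\lambda.
\end{aligned}\tag{5}$$

Taking $v=0$ shows that $m(t)$ lies in the interval.

*Inside.* Let $a'\ge0$ lie in the interval. Since $\mathbb P(z<\mu)\le q\le\mathbb P(z\le\mu)$, assumption D(i) shows that each of the events $\{\mu-1\le z\le\mu\}$ and $\{\mu\le z\le\mu+1\}$ has probability at least $2c/\lambda$. On the one that puts $z$ on the same side of $\mu$ as $a'$, we have $|a'-z|\le b$ and $x_i\in\mathscr X$. By (4) and assumptions A, D(iii), and D(iv),

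$$g(t,a')\ge\mathbb Ef(a'-z\,|\,x_i)\ge\frac{2c}\lambda\inf_{x\in\mathscr X}f(b|x)\ge\frac{2c}\lambda\,c_1\{c_1f^r(s)\}^r=c_2\lambda^{-p}\tag{6}$$

for a constant $c_2>0$.

Now take $v=\frac12\min\{|a-m(t)|,1\}$, and move a distance $v$ from $m(t)$ toward $a$. If the point reached is still in the interval, integrating (6) along the way gives $|A(t,a)-q|\ge c_2\lambda^{-p}v$. If it is not, then $a$ lies at least $v$ beyond the interval, and (5) gives $|A(t,a)-q|\ge2cv/\lambda$. Either bound implies the claim. □

## Appendix C. Theorem

*Proof of theorem 1.* Let $\varphi(a)=\exp(-a^2)$ and

$$B_n(t)=A\{t,\hat m_n(t)\},\qquad S_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i(t).$$

For fixed $t$, the variables $U_i=A(t,|u_i-x_i^\top t|)$ are independent and uniform, $B_n(t)$ is the $N$-th smallest of them, and $\xi_i(t)=I(U_i\le q)-q$. So lemma A1 applies. We study the remainder

$$R_n(t)=\sqrt n\big[\varphi\{\hat m_n(t)\}-\varphi\{m(t)\}\big]-\omega(t)S_n(t),$$

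which is jointly measurable in $t$ and the data.

*Pointwise convergence.* Fix $t$. The composition of $\varphi$ with the inverse of $A(t,\cdot)$ maps $B_n(t)$ to $\varphi\{\hat m_n(t)\}$ and $q$ to $\varphi\{m(t)\}$. Its derivative at $q$ is $\varphi'\{m(t)\}/\mathscr D(t)=-\omega(t)$. By lemma A1 and the delta method, $R_n(t)\xrightarrow{p}0$.

*Domination.* Choose $C$ such that $\varphi(a)$ and $|\varphi'(a)|$ are both at most $Ce^{-a-1}$ for all $a\ge0$. Put

$$L(t)=C\kappa^{-1}(1+\|t\|)^pe^{-\delta\|t\|}.$$

Lemma B1 shows that $0<J<\infty$ and that, on $E_n$, the integrals in (1) and (3) converge absolutely. Lemmas B1 and B2, in that order, show that on $E_n$

$$\big|\varphi\{\hat m_n(t)\}-\varphi\{m(t)\}\big|\le Ce^{-\delta\|t\|}\min\{|\hat m_n(t)-m(t)|,1\}\le L(t)\,|B_n(t)-q|,$$

which is (2). Letting $a\to m(t)$ in lemma B2 gives $\mathscr D(t)\ge\kappa(1+\|t\|)^{-p}$, so lemma B1 also yields $\omega(t)\le L(t)$. Since $\mathbb ES_n^2(t)=q(1-q)\le1$, lemma A1(i) implies that

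$$\big[\mathbb E\{I(E_n)R_n^2(t)\}\big]^{1/2}\le2L(t)\quad\text{for all }n\text{ and }t.$$

*Integration.* A sequence that is bounded in mean square and tends to zero in probability tends to zero in mean. Thus $\mathbb E\{I(E_n)|R_n(t)|\}$ tends to zero for each $t$, and it never exceeds $2L(t)$. Because $(1+\|t\|)L(t)$ is integrable, Tonelli's theorem and dominated convergence give

$$\mathbb E\Big\{I(E_n)\int(1+\|t\|)\,|R_n(t)|\,dt\Big\}\to0.$$

As $\mathbb P(E_n)\to1$, both $\int R_n(t)\,dt$ and $\int tR_n(t)\,dt$ are $o_p(1)$. Moreover, $\int t\,\varphi\{m(t)\}\,dt=0$ because $m$ is even. Substituting into (1), we obtain

$$\sqrt n(\hat\theta-\theta_0)=\frac{\int t\,\omega(t)S_n(t)\,dt+o_p(1)}{J+n^{-1/2}\int\omega(t)S_n(t)\,dt+o_p(n^{-1/2})}.$$

The denominator tends to $J$ in probability, since $\mathbb E\int\omega(t)|S_n(t)|\,dt\le\int L(t)\,dt<\infty$. The integral in the numerator equals $Jn^{-1/2}\sum_i\mathscr I_i$. The vectors $\mathscr I_i$ are i.i.d. and bounded in norm by $J^{-1}\int\|t\|L(t)\,dt$. By Fubini's theorem, they have mean zero and variance $\mathscr V$. The central limit theorem and Slutsky's lemma complete the proof. □
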